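\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Which Correlations Do Complementarities Sign?\\
Bilinear Matching with Affiliated Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Becker (1973) shows that complementary scalar attributes are positively sorted. With several attributes, Safak (2020) shows that a complementary pair can be negatively correlated once the other attributes are aggregated out. I determine exactly which correlations can still be signed in frictionless markets with bilinear output. The populations are affiliated, with densities and finite variances, and productively identical agents are matched at random. Fix the sign pattern of the affinity matrix. A firm's $i$th and its worker's $j$th attribute are nonnegatively correlated in every such market if and only if no entry is negative and either (a) one row and one column cover $(i,j)$ and all positive entries, or (b) there are at most two positive entries besides $(i,j)$. With a positive diagonal matrix, the prediction for like attributes therefore holds with three attributes and fails with four. The proof rests on two results for two-attribute markets whose output is any sum of two continuous supermodular terms, one per attribute. With affiliated populations, some stable matching makes all four attributes nondecreasing in two independent ranks. With populations ordered by regression dependence, the copula of unlike attributes obeys bounds that do not involve the technology. For the logit model, I prove the two-attribute sign predictions when one attribute is binary.
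\end{abstract}

\section*{Introduction}

Becker (1973) links a property of output to a property of data. If the scalar attributes of firms and workers are complements, then better firms hire better workers. Empirical work often applies this logic one pair of attributes at a time. It reports the correlation between spouses' education levels, or between the cognitive content of jobs and the cognitive skill of workers, and reads the sign as evidence on complementarity.

Safak (2020) points out that this reading is unsafe when types are multidimensional. The table of one firm attribute against one worker attribute aggregates over all other attributes. He gives two-attribute examples, one frictionless and one with logit heterogeneity, in which a complementary pair is negatively correlated. In both, the attributes are positively dependent on one side of the market and negatively dependent on the other. His application concerns the opposite situation. Health and education are positively dependent among both men and women. He explains the positive association between own health and spousal education by this dependence, together with attraction on health and attraction on education.

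These observations suggest a multidimensional version of Becker's prediction: if no complementarity is negative and the attributes on each side are positively dependent, then partners' attributes should be positively correlated. The suggestion is false in general. Let each side have two independent standard normal attributes, and let output be $x_1y_1+x_2y_1+x_2y_2$. The optimal matching is
\[
Y_1=(2X_1+X_2)/\sqrt5,\qquad Y_2=(2X_2-X_1)/\sqrt5,
\]
so $X_1$ and $Y_2$ are negatively correlated. Among firms that hire workers with the same $Y_1$, those with higher $X_1$ have lower $X_2$, and so they value $Y_2$ less.

In this paper, I find exactly when the suggestion is true for frictionless markets with bilinear output $x^\top\Theta y$ and affiliated populations. Theorem \ref{thm:main} gives the answer for any number of attributes, any sign pattern of $\Theta$, and any pair of attributes. Consider four patterns:
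\[
\begin{pmatrix}+&+&+&+\\+&0&0&0\\+&0&0&0\\+&0&0&0\end{pmatrix}\qquad
\begin{pmatrix}+&0&0\\0&+&0\\0&0&+\end{pmatrix}\qquad
\begin{pmatrix}+&0&0&0\\0&+&0&0\\0&0&+&0\\0&0&0&+\end{pmatrix}\qquad
\begin{pmatrix}+&+\\+&+\end{pmatrix}.
\]
Under the first two, every complementary pair is nonnegatively correlated, whatever the magnitudes and the affiliated populations. Under the last two, a complementary pair can be negatively correlated. The first two are essentially the only safe patterns. The positive entries must lie in one row and one column, or there must be at most three of them.

The negative half of the classification follows from Gaussian examples. The positive half requires results on optimal matchings that have no closed form. I obtain these for two-attribute markets with output $Q_1(x_1,y_1)+Q_2(x_2,y_2)$, where $Q_1$ and $Q_2$ are arbitrary continuous supermodular functions. Becker's theorem says that both partners' attributes increase with one uniform rank. Theorem \ref{thm:ranks} shows that, with two affiliated attributes per side, all four attributes increase with two independent uniform ranks under some stable matching. Theorem \ref{thm:bounds} bounds the dependence between $X_1$ and $Y_2$. If the populations have Gaussian copulas, it places the Spearman correlation of this pair between those of the two populations.

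Several earlier results are close to these. For separable output, Lindenlaub (2017) gives conditions under which $y_i$ increases in $x_i$ when the firm's other attributes are held fixed, and she solves the bilinear Gaussian model. Safak's (2020) within-group sorting is also a conditional statement. Neither result signs an aggregated correlation for general populations. Bojilov and Galichon (2016) solve the Gaussian model with logit heterogeneity, and Chiappori et al.\ (2017) study markets with one scalar side. Boerma et al.\ (2025) characterize the response of a multidimensional assignment to technological change. With quadratic cost and a common copula on the two sides, matching attribute by attribute is optimal (Cuesta-Albertos et al., 1993; see also Alfonsi and Jourdain, 2014). This is the case in which the bounds of Theorem \ref{thm:bounds} coincide.

The proofs borrow two devices. The first reduces a separable planar problem to the joint distribution of $(X_1,Y_2)$. It is due to Shen and Zheng (2010), who derive an elliptic equation for quadratic cost; see also Auricchio (2021). The second is the existence of rectangular dissections with prescribed areas (Wimer et al., 1988; Eppstein et al., 2009; Felsner, 2014), which I use in the variational form of Abrams and Kenyon (2017). The new steps are a sign rule for optimal tables that remains valid when cells are empty, and a proof that affiliation makes the associated dissection monotone.

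Section \ref{sec:model} presents the classification. Section \ref{sec:two} presents the two-attribute results. Section \ref{sec:logit} gives a partial extension to the logit model, for which the full classification remains open. All proofs are in the Appendix.

\section{The Matching Model with Affiliated Types}\label{sec:model}

\textit{Agents:} Firms have attributes $x\in\R^K$ with distribution $F$. Workers have attributes $y\in\R^L$ with distribution $G$. Vectors are ordered coordinatewise.

\textit{Matching Distribution:} A matching $M$ is a distribution on $\R^K\times\R^L$ with marginals $F$ and $G$. A couple drawn from $M$ is denoted by $(X,Y)$.

\textit{Planner's Problem:} Given a continuous output function $Q$, an \emph{optimal} matching maximizes $\int Q\,dM$. A matching is \emph{stable} if no finite set of couples in its support can raise their total output by exchanging partners. The two notions coincide when $|Q(x,y)|\le a(x)+b(y)$ for continuous integrable $a$ and $b$ (Villani, 2009, Theorem 5.10).

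\begin{defn}
A distribution is \emph{affiliated} if it has a density $f$, with respect to a product measure, such that $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$.
\end{defn}

Independent attributes are affiliated, and so is a nondegenerate bivariate normal pair with nonnegative correlation. I use three standard facts (Karlin and Rinott, 1980; Milgrom and Weber, 1982).

\medskip
\noindent\textbf{(A1)} Marginal distributions of an affiliated vector, and conditional distributions given some coordinates, are affiliated.

\noindent\textbf{(A2)} Square-integrable nondecreasing functions of an affiliated vector have nonnegative covariance.

\noindent\textbf{(A3)} The conditional expectation of a nondecreasing function of an affiliated vector, given some coordinates, is nondecreasing in those coordinates.

\begin{defn}
The pair $(X_i,Y_j)$ is \emph{positively quadrant dependent} (PQD) if $\Pr(X_i\le a,Y_j\le b)\ge\Pr(X_i\le a)\Pr(Y_j\le b)$ for all $a,b$.
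\end{defn}

Equivalently, $\Cov(p(X_i),q(Y_j))\ge0$ for all square-integrable nondecreasing $p$ and $q$. The classification concerns the output function that Dupuy and Galichon (2014) and Safak (2020) use in estimation.

\begin{assumption}\label{as:bil}
Output is $Q(x,y)=x^\top\Theta y=\sum_{k,l}\theta_{kl}x_ky_l$. The distributions $F$ and $G$ have affiliated Lebesgue densities and finite second moments.
\end{assumption}

The \emph{sign pattern} of the affinity matrix $\Theta$ is $(P,N)$, where $P=\{(k,l):\theta_{kl}>0\}$ and $N=\{(k,l):\theta_{kl}<0\}$. In Safak's terminology, $Q$ is strictly $P,N$ modular.

If $\Theta$ has rank $r$, write $Q=\langle\hat x,\hat y\rangle$, where $x\mapsto\hat x$ and $y\mapsto\hat y$ are linear maps onto $\R^r$. The vectors $\hat X$ and $\hat Y$ have densities. By Brenier's (1991) theorem, there is a convex function $\varphi$ such that $\hat Y=\nabla\varphi(\hat X)$ under every optimal matching, and this relation is almost surely invertible. The only freedom left to the planner concerns agents who are identical in production. The \emph{neutral optimum} matches them at random: it makes $X$ and $Y$ independent given $(\hat X,\hat Y)$. It is uniquely defined, and it is the only optimum when $\Theta$ is invertible.

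\begin{defn}
The pattern $(P,N)$ \emph{signs} the pair $(i,j)$ if $\Cov(X_i,Y_j)\ge0$ under the neutral optimum of every market that satisfies Assumption \ref{as:bil} and has sign pattern $(P,N)$. A \emph{cross} is the union of one row and one column of $\{1,\dots,K\}\times\{1,\dots,L\}$.
\end{defn}

\begin{thm}[Aggregated Sorting]\label{thm:main}
The pattern $(P,N)$ signs $(i,j)$ if and only if $N=\emptyset$ and at least one of the following holds:

\noindent\textbf{(a)} $P\cup\{(i,j)\}$ is contained in a cross;

\noindent\textbf{(b)} $P\setminus\{(i,j)\}$ has at most two elements.

\noindent If $N=\emptyset$ and (a) holds, then $(X_i,Y_j)$ is PQD under the neutral optimum. If the pattern signs $(i,j)$ and $(i,j)\in P$, then the covariance is nonnegative under every optimal matching. If the pattern does not sign $(i,j)$, then there is a market with this pattern and affiliated normal populations in which the covariance is negative under every optimal matching.
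\end{thm}

A cross describes a market in which each side has one hub attribute and every complementarity involves a hub. There may be any number of other attributes. Applying the theorem to all pairs gives the following.

\begin{cor}\label{cor:patterns}
Let $N=\emptyset$.

\noindent\textbf{(a)} Every pair in $P$ is signed if and only if $P$ lies in a cross or consists of three entries in distinct rows and columns.

\noindent\textbf{(b)} Every pair is signed if and only if $P$ lies in one row, lies in one column, or has at most two entries.

\noindent\textbf{(c)} If $K=L\ge2$ and $P$ is the diagonal, then the pairs $(i,i)$ are signed if and only if $K\le3$. The pairs $(i,j)$ with $i\ne j$ are signed if and only if $K=2$.
\end{cor}

Part (c) delimits the reasoning about health and education described in the Introduction. In a frictionless market, attraction on each of two affiliated attributes does imply a nonnegative correlation between own health and spousal education. If spouses also attract each other on a third attribute, this correlation can be negative. With a fourth attribute, even the correlation between spouses' education levels can be negative.

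\section{Sorting with Two Attributes}\label{sec:two}

In this section, I drop the bilinear form.

\begin{assumption}\label{as:sep}
$K=L=2$ and $Q(x,y)=Q_1(x_1,y_1)+Q_2(x_2,y_2)$, where $Q_1$ and $Q_2$ are continuous and supermodular.
\end{assumption}

Perfect sorting on both attributes is usually infeasible. The next theorem describes what remains of it.

\begin{thm}[Two-Rank Sorting]\label{thm:ranks}
Let Assumption \ref{as:sep} hold, and let $F$ and $G$ be affiliated. There is a nondecreasing map $\Psi:(0,1)^2\to\R^4$ such that, for independent uniform $Z_1$ and $Z_2$, the distribution of
\[
(X_1,X_2,Y_1,Y_2)=\Psi(Z_1,Z_2)
\]
is a stable matching.
\end{thm}

By (A2) applied to $(Z_1,Z_2)$, any two square-integrable nondecreasing functions of $(X,Y)$ have nonnegative covariance under this matching. The theorem allows atoms and ties, so it cannot apply to every stable matching. For example, if $X_2$ and $Y_1$ are constant, then all matchings are stable. When the stable matching is unique, the theorem describes it.

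The second result uses a version of the regression dependence order of Yanagimoto and Okamoto (1969). A function $\delta$ on $(0,1)$ \emph{crosses down} if, outside a null set, $\delta(a)\le0$ and $a<a'$ imply $\delta(a')\le0$.

\begin{defn}
For bivariate copulas, write $C\succeq_1C'$ if $a\mapsto\partial_1C(a,c)-\partial_1C'(a,c')$ crosses down for all $c,c'\in(0,1)$. Write $C\succeq_2C'$ if the same holds with the two coordinates exchanged.
\end{defn}

\begin{thm}[Bounds on Unlike Attributes]\label{thm:bounds}
Let Assumption \ref{as:sep} hold. Let $F$ and $G$ have positive Lebesgue densities on $\R^2$, with copulas $C_F$ and $C_G$. There is a stable matching under which the copula $C_M$ of $(X_1,Y_2)$ satisfies, for every copula $C$:

\noindent\textbf{(a)} if $C_F\succeq_1C$ and $C_G\succeq_2C$, then $C_M\ge C$;

\noindent\textbf{(b)} if $C\succeq_1C_F$ and $C\succeq_2C_G$, then $C_M\le C$.
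\end{thm}

\begin{cor}\label{cor:si}
Let Assumption \ref{as:sep} hold.

\noindent\textbf{(a)} If $X_2$ is stochastically nondecreasing in $X_1$, and $Y_1$ is stochastically nondecreasing in $Y_2$, then $(X_1,Y_2)$ is PQD under some stable matching. No densities are required.

\noindent\textbf{(b)} Let $C^\rho$ be the Gaussian copula with parameter $\rho$. If $F$ and $G$ have positive densities and copulas $C^{\rho}$ and $C^{\rho'}$, then some stable matching satisfies
\[
C^{\min\{\rho,\rho'\}}\le C_M\le C^{\max\{\rho,\rho'\}}.
\]
Neither bound can be improved.
\end{cor}

\section{Sorting with Unobserved Characteristics}\label{sec:logit}

Consider the logit model of Choo and Siow (2006), in the form without singles that Safak (2020, Section 2) studies. Each attribute takes finitely many values, and the populations have positive mass functions $f$ and $g$. For a noise scale $\varsigma>0$, the equilibrium is the unique matching of the form
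\begin{equation}\label{eq:logit}
m(x,y)=a(x)\,b(y)\exp\{Q(x,y)/\varsigma\},\qquad a,b>0.
\end{equation}

\begin{prop}\label{prop:logit}
Let Assumption \ref{as:sep} hold, let $f$ and $g$ be affiliated, and let $X_1$ be binary. Under \eqref{eq:logit}, the pairs $(X_1,Y_1)$, $(X_2,Y_2)$ and $(X_1,Y_2)$ are PQD for every $\varsigma>0$. If $Y_1$ is also binary, then $(X_2,Y_1)$ is PQD as well.
\end{prop}

Thus the reversal in Safak's Example 5 cannot occur when both populations are affiliated. I do not know whether Proposition \ref{prop:logit} holds without a binary attribute.

\section*{Appendix: Proofs}

I repeatedly use the following closure property.

\medskip
\noindent\textbf{(S)} Suppose that $M_n$ is stable for $Q^n$, that $M_n\to M$ weakly, and that $Q^n$ converges locally uniformly to a continuous $Q$. Then $M$ is stable for $Q$.
\medskip

\noindent This holds because any finite set of points in the support of $M$ is a limit of points in the supports of the $M_n$.

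\subsection*{Semi-discrete markets}

In a \emph{semi-discrete market}, Assumption \ref{as:sep} holds with $Q_1$ and $Q_2$ strictly supermodular. The attribute $X_1$ takes values $a_1<\dots<a_m$, and $Y_2$ takes values $b_1<\dots<b_n$. The attributes $X_2$ and $Y_1$ lie in a compact interval $[c_0,c_1]$. On the event $X_1=a_s$, the attribute $X_2$ has an almost everywhere positive density $f_s$, with $\int f_s=\Pr(X_1=a_s)$. On the event $Y_2=b_t$, the attribute $Y_1$ has an almost everywhere positive density $g_t$, normalized in the same way.

A \emph{table} $h$ is a joint distribution of $(X_1,Y_2)$ with the given marginals. Columns $s$ run from left to right, and rows $t$ run from bottom to top. The \emph{vertex} $(s,t)$, for $0\le s\le m$ and $0\le t\le n$, is the northeast corner of cell $(s,t)$. It is interior if $0<s<m$ and $0<t<n$. Put $H_{st}=\sum_{s'\le s,\,t'\le t}h_{s't'}$, and define cutoffs $\xi_{st}$ and $\eta_{st}$ by
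\begin{equation}\label{eq:cut}
\int_{c_0}^{\xi_{st}}f_s=H_{st}-H_{s-1,t},\qquad
\int_{c_0}^{\eta_{st}}g_t=H_{st}-H_{s,t-1}.
\end{equation}
The matching $M_h$ selects cell $(s,t)$ with probability $h_{st}$. It then draws $X_2$ from $f_s$ conditioned on $[\xi_{s,t-1},\xi_{st}]$. Independently, it draws $Y_1$ from $g_t$ conditioned on $[\eta_{s-1,t},\eta_{st}]$.

Becker's theorem, applied to $Q_2$ in each column and to $Q_1$ in each row, shows that $M_h$ is best among the matchings with table $h$. Hence $M_h$ is optimal when $h$ maximizes $J(h)=\int Q\,dM_h$. At interior vertices, put
\[
\sigma_{st}=\sgn(\xi_{s+1,t}-\xi_{st}),\qquad \tau_{st}=\sgn(\eta_{s,t+1}-\eta_{st}).
\]
At boundary vertices, put $\sigma=\tau=0$. Call a table \emph{balanced} if $\tau=-\sigma$.

\begin{lem}\label{lem:sign}
The function $J$ has a unique maximizer $h$. This table is balanced and has no empty cell touching the boundary. It is a limit of balanced tables with no empty cells.
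\end{lem}

\begin{proof}
The functions $\phi_t=Q_2(\cdot,b_{t+1})-Q_2(\cdot,b_t)$ and $\chi_s=Q_1(a_{s+1},\cdot)-Q_1(a_s,\cdot)$ are continuous and strictly increasing. Summation by parts gives
\[
J(h)=\text{constant}-\sum_{s}\sum_{t<n}\int_{c_0}^{\xi_{st}}\phi_tf_s-\sum_t\sum_{s<m}\int_{c_0}^{\eta_{st}}\chi_sg_t .
\]
Each integral is a continuously differentiable, strictly convex function of the corresponding partial sum in \eqref{eq:cut}. Thus $J$ is strictly concave, and
\begin{equation}\label{eq:grad}
\frac{\partial J}{\partial H_{st}}=\big[\phi_t(\xi_{s+1,t})-\phi_t(\xi_{st})\big]+\big[\chi_s(\eta_{s,t+1})-\chi_s(\eta_{st})\big].
\end{equation}
The two brackets have signs $\sigma_{st}$ and $\tau_{st}$.

Suppose that cell $(s,t)$ is empty, so that $\xi_{st}=\xi_{s,t-1}$ and $\eta_{st}=\eta_{s-1,t}$. The cutoffs are nondecreasing along the neighboring columns and rows. The signs at the four corners of the cell therefore satisfy
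\begin{equation}\label{eq:corners}
\sigma_{NE}\ge\sigma_{SE},\quad \sigma_{SW}\ge\sigma_{NW},\quad
\tau_{NE}\ge\tau_{NW},\quad \tau_{SW}\ge\tau_{SE}.
\end{equation}
These inequalities also hold with the boundary convention. The mass of a cell is $H_{NE}-H_{SE}-H_{NW}+H_{SW}$. By \eqref{eq:corners}, $H+\epsilon(\sigma+\tau)$ defines a table for small $\epsilon>0$. Optimality gives
\[
\sum_{\text{interior }(s,t)}(\sigma_{st}+\tau_{st})\frac{\partial J}{\partial H_{st}}\le0 .
\]
By \eqref{eq:grad}, every term with $\sigma_{st}+\tau_{st}\ne0$ is strictly positive. Hence $h$ is balanced.

At an empty cell, \eqref{eq:corners} now reads $\sigma_{NE}\ge\sigma_{SE}\ge\sigma_{SW}\ge\sigma_{NW}\ge\sigma_{NE}$. All four corners thus have the same sign. If that sign were zero, each horizontal neighbor would have the same two $\xi$ cutoffs, and so would be an empty cell with a zero corner. The entire row would then be empty, which is impossible. Therefore $\sigma\neq0$ at every corner of an empty cell. In particular, no empty cell touches the boundary.

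Let $E$ be the set of empty cells of $h$. Let $h^\epsilon$ maximize $J(h')+\epsilon\sum_{E}\log h'_{st}$ over tables $h'$. For every positive table $h'$, we have $J(h^\epsilon)\ge J(h')+\epsilon\sum_E\log h'_{st}$. It follows that $h^\epsilon\to h$ as $\epsilon\to0$, so $h^\epsilon$ is positive for small $\epsilon$. At corners of cells in $E$, the strictly opposite signs persist by continuity. At every other interior vertex, the first-order condition makes \eqref{eq:grad} vanish. Thus $h^\epsilon$ is balanced.
\end{proof}

\begin{lem}\label{lem:layout}
Suppose that $f_{s+1}/f_s$ and $g_{t+1}/g_t$ are strictly increasing for all $s<m$ and $t<n$. If $h$ is positive and balanced, then $M_h$ is the image of the uniform distribution on the unit square under a nondecreasing map.
\end{lem}

\begin{proof}
Call an interior vertex \emph{vertical} if $\sigma_{st}\le0$, and \emph{horizontal} otherwise. Balance gives
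\begin{equation}\label{eq:vh}
\begin{aligned}
&\xi_{s+1,t}\le\xi_{st},\quad \eta_{s,t+1}\ge\eta_{st}&&\text{at vertical vertices,}\\
&\xi_{s+1,t}\ge\xi_{st},\quad \eta_{s,t+1}\le\eta_{st}&&\text{at horizontal vertices.}
\end{aligned}
\end{equation}
Cut each interior vertical grid line at its horizontal vertices, and call the pieces \emph{vertical walls}. Cut each interior horizontal grid line at its vertical vertices to obtain \emph{horizontal walls}. The hypotheses and \eqref{eq:vh} are symmetric between rows and columns.

\emph{Step 1: A dissection with areas $h_{st}$.}
Consider arrays $0=u_{0t}<u_{1t}<\dots<u_{mt}=1$, for $1\le t\le n$, such that $u_{st}=u_{s,t+1}$ at vertical vertices. Such an array assigns one position to each vertical wall. Put $w_{st}=u_{st}-u_{s-1,t}$, and maximize $\sum h_{st}\log w_{st}$. The array $u_{st}=s/m$ is feasible, and the objective tends to $-\infty$ when a width tends to zero. A maximizer therefore exists.

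Put $e_{st}=h_{st}/w_{st}$ and $v_{st}=\sum_{t'\le t}e_{st'}$. The first-order conditions say that the sums of $e$ on the two sides of each vertical wall are equal. Hence $v_{st}=v_{s+1,t}$ at horizontal vertices, and $v_{sn}=\bar v$ does not depend on $s$. Define
\[
R_{st}=(u_{s-1,t},u_{st}]\times(v_{s,t-1},v_{st}].
\]
For $z_2\in(0,\bar v]$, let $t(s)$ be the row with $z_2\in(v_{s,t-1},v_{st}]$. The rows $t(s)$ and $t(s+1)$ border the same vertical wall between columns $s$ and $s+1$. Thus $u_{s,t(s)}=u_{s,t(s+1)}$, and the rectangles $R_{s,t(s)}$ divide the horizontal line at height $z_2$ into consecutive intervals. So the $R_{st}$ partition $(0,1]\times(0,\bar v]$. Their areas are $h_{st}$, which gives $\bar v=1$. In the same way, each vertical line meets rows $1,\dots,n$ in order, and passes between them through horizontal walls.

\emph{Step 2: Comparing the two sides of a wall.}
Fix a vertical wall between columns $s$ and $s+1$ that borders rows $k+1,\dots,l$. Let $A$ be the distribution function of $f_s$ conditioned on $[\xi_{sk},\xi_{sl}]$. Let $B$ be that of $f_{s+1}$ conditioned on $[\xi_{s+1,k},\xi_{s+1,l}]$. The ends of the wall are horizontal or boundary vertices, so both endpoints of the second interval are weakly higher. Raising the endpoints weakly lowers a conditional distribution function. Multiplying the density by a strictly increasing function lowers it strictly in the interior. Hence $B\le A$ everywhere, and $B<A$ on $(\xi_{sk},\xi_{sl})$. Put $\lambda_t=A(\xi_{st})$ and $\mu_t=B(\xi_{s+1,t})$. By \eqref{eq:vh},
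\begin{equation}\label{eq:mulambda}
\mu_t\le B(\xi_{st})<\lambda_t\qquad(k<t<l).
\end{equation}

Let $\Lambda,\Gamma:[0,1]\to[v_{sk},v_{sl}]$ be the increasing maps that linearly interpolate $\Lambda(\lambda_t)=v_{st}$ and $\Gamma(\mu_t)=v_{s+1,t}$. They have the same endpoints. Their slopes on the pieces belonging to row $t$ are proportional to $1/w_{st}$ and $1/w_{s+1,t}$, respectively.

\emph{Step 3: $\Lambda$ is concave and $\Gamma$ is convex.}
Write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$ and $\log^+z=(\log z)^+$. For the wall just fixed, define
\[
d=\log^+\frac{e_{s+1,k+1}}{e_{s,k+1}}+\log^+\frac{e_{sl}}{e_{s+1,l}},\qquad
c=\sum_{k<t<l}\left(\log^+\frac{w_{st}}{w_{s,t+1}}+\log^+\frac{w_{s+1,t+1}}{w_{s+1,t}}\right).
\]
I claim that $d\le c$, with strict inequality if $d>0$. If $l=k+1$, both numbers are zero. Otherwise, consider the step function $\omega=\log(\Lambda'/\Gamma')$. Its upward jumps total at most $c$. Since $\int\Lambda'=\int\Gamma'$, it takes a nonnegative value and a nonpositive value. Therefore
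\[
\omega(0+)^-+\omega(1-)^+\le c.
\]
By \eqref{eq:mulambda},
\[
\omega(0+)=\log\frac{e_{s,k+1}/\lambda_{k+1}}{e_{s+1,k+1}/\mu_{k+1}}<\log\frac{e_{s,k+1}}{e_{s+1,k+1}},
\]
\[
\omega(1-)=\log\frac{e_{sl}/(1-\lambda_{l-1})}{e_{s+1,l}/(1-\mu_{l-1})}>\log\frac{e_{sl}}{e_{s+1,l}}.
\]
This proves the claim. Define $d$ and $c$ for horizontal walls by exchanging rows with columns and $w$ with $e$. The claim holds for these walls too.

At a vertical vertex $(s,t)$, one horizontal wall ends and another begins. The term $\log^+(w_{st}/w_{s,t+1})$ is the second term of $d$ for the wall that ends. The term $\log^+(w_{s+1,t+1}/w_{s+1,t})$ is the first term of $d$ for the wall that begins. The symmetric statement holds at horizontal vertices. Thus every term of every $c$ is a term of some $d$, and no term is used twice. Summing over all walls gives $\sum c\le\sum d$. By the claim, every $d$ is zero, and so every $c$ is zero.

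It follows that $\Lambda$ is concave and $\Gamma$ is convex. Since they share their endpoints, $\Lambda\ge\Gamma$.

\emph{Step 4: The map.}
For $z\in R_{st}$, set $X_1=a_s$ and $Y_2=b_t$. Let $X_2$ be the quantile of order $(z_2-v_{s,t-1})/e_{st}$ of its distribution in that cell. Let $Y_1$ be the quantile of order $(z_1-u_{s-1,t})/w_{st}$ of its distribution in that cell. The image of the uniform distribution is $M_h$.

Now increase $z_1$ with $z_2$ fixed. Inside a rectangle, $Y_1$ increases and the other attributes are constant. Consider a passage from $R_{st}$ to $R_{s+1,t'}$ through the wall of Step 2.
\begin{itemize}
\item $X_1$ increases.
\item $X_2$ moves from $A^{-1}(\Lambda^{-1}(z_2))$ to $B^{-1}(\Gamma^{-1}(z_2))$. It does not decrease, because $B\le A$ and $\Gamma\le\Lambda$.
\item For $k\le q\le l$, we have $v_{sq}=\Lambda(\lambda_q)\ge\Gamma(\mu_q)=v_{s+1,q}$. Hence $t'\ge t$, and $Y_2$ does not decrease.
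\item $Y_1$ moves from $\eta_{st}$ to $\eta_{st'}$. The vertices $(s,q)$ with $t\le q<t'$ are vertical, so \eqref{eq:vh} gives $\eta_{st'}\ge\eta_{st}$.
\end{itemize}
Monotonicity in $z_2$ follows by symmetry.
\end{proof}

\subsection*{Results of Section \ref{sec:two}}

\begin{proof}[Proof of Theorem \ref{thm:ranks}]
Convolve $F$ with $N(0,\epsilon I)$. The result has a positive continuous density, which is affiliated by the composition formula for totally positive kernels (Karlin and Rinott, 1980). Restrict this density to a large square, multiply it by $e^{\epsilon'x_1x_2}$, restrict $x_1$ to a fine equally spaced grid, and normalize. Treat $G$ likewise, with $y_2$ on a grid. Add $\epsilon x_iy_i$ to $Q_i$. Suitable choices of these parameters give semi-discrete markets that satisfy the hypothesis of Lemma \ref{lem:layout}. Their populations converge weakly to $F$ and $G$, and their output functions converge locally uniformly to $Q$.

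By tightness and (S), their optimal matchings $M_h$ converge along a subsequence to a stable matching $M$. The map $h\mapsto M_h$ is weakly continuous. Lemmas \ref{lem:sign} and \ref{lem:layout} therefore give nondecreasing maps $\Psi_n$ such that $\Psi_n(Z)$ converges to $M$ in distribution.

It remains to apply Helly's selection argument. Along a subsequence, each coordinate of $\Psi_n$ converges in $[-\infty,\infty]$ at every rational point. Let $\Psi^-(z)$ be the supremum of these limits over rational points below $z$ in both coordinates. Let $\Psi^+(z)$ be the infimum over rational points above $z$ in both coordinates. These maps are nondecreasing, and
\[
\Psi^-(z)\le\liminf\Psi_n(z)\le\limsup\Psi_n(z)\le\Psi^+(z)\le\Psi^-(z+(\epsilon,\epsilon))
\]
for every small $\epsilon>0$. On each line of slope one, $\Psi^-$ and $\Psi^+$ thus differ at only countably many points. By Fubini's theorem, $\Psi_n\to\Psi^-$ almost everywhere, so $\Psi^-(Z)$ has distribution $M$. The map $\Psi^-$ is finite almost everywhere, and hence everywhere on the open square by monotonicity.
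\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Replace each attribute by its rank in $(0,1)$. This change of variables preserves continuity, supermodularity and stability. Divide $(0,1)$ into $n$ equal intervals $I_1,\dots,I_n$, and round $X_1$ and $Y_2$ to their midpoints. Replace $Q_i$ by $Q_i(\pi_nx_i,\pi_ny_i)+x_iy_i/n$, where $\pi_n$ is the projection onto $[1/n,1-1/n]$. This gives a semi-discrete market. Let $h$ be its optimal table. By (S), a subsequence of the matchings $M_h$ converges to a stable matching. It suffices to prove the bounds for
\[
D_{st}=H_{st}-C(s/n,t/n),
\]
which vanishes at boundary vertices.

For (a), suppose that $\min D<0$, and choose a minimizer with the largest $s+t$. Its cutoffs lie in $(0,1)$ by Lemma \ref{lem:sign}. By \eqref{eq:cut},
\[
0\ge D_{st}-D_{s-1,t}=\int_{I_s}\big[\partial_1C_F(a,\xi_{st})-\partial_1C(a,t/n)\big]\,da .
\]
The integrand crosses down, so it is nonpositive almost everywhere on $I_{s+1}$. On the other hand,
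\[
0<D_{s+1,t}-D_{st}=\int_{I_{s+1}}\big[\partial_1C_F(a,\xi_{s+1,t})-\partial_1C(a,t/n)\big]\,da .
\]
Hence $\xi_{s+1,t}>\xi_{st}$. The same argument for rows gives $\eta_{s,t+1}>\eta_{st}$. This contradicts balance. For (b), apply the argument to a maximizer of $D$ with all inequalities reversed. It gives $\sigma_{st}=\tau_{st}=-1$, which again contradicts balance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:si}]
\textbf{(a)} Add independent $N(0,\epsilon)$ noise to each attribute. The new densities are positive. The hypotheses persist, because a variable is stochastically nondecreasing in its sum with independent normal noise. Theorem \ref{thm:bounds}(a) applies with the independence copula. Let $\epsilon\to0$, and use (S) and the closure of PQD under weak limits.

\textbf{(b)} With $\Phi$ the standard normal distribution function,
\[
\partial_1C^\rho(a,c)=\Phi\Big(\big(\Phi^{-1}(c)-\rho\,\Phi^{-1}(a)\big)\big/\sqrt{1-\rho^2}\Big).
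\]
Since $\rho/\sqrt{1-\rho^2}$ is increasing, Gaussian copulas are ordered by $\rho$ under $\succeq_1$ and $\succeq_2$. The bounds follow from Theorem \ref{thm:bounds}. For sharpness, take standard normal marginals and $Q=\kappa x_1y_1+(1-\kappa)x_2y_2$. By (S), every limit of optimal matchings as $\kappa\to0$ has $Y_2=X_2$, so $C_M\to C_F$. Likewise, $C_M\to C_G$ as $\kappa\to1$.
\end{proof}

\subsection*{Results of Section \ref{sec:model}}

\begin{proof}[Proof of Theorem \ref{thm:main}, sufficiency]
Let $N=\emptyset$, and let $p$ and $q$ be bounded nondecreasing functions. If $P=\emptyset$, then $X$ and $Y$ are independent under the neutral optimum. Assume that $P\ne\emptyset$.

\emph{Step 1: $P$ lies in one row or one column.}
By symmetry, let $Q=\hat x\,y_l$, where $\hat x$ is a nonnegative linear combination of the $x_k$. Then $Y_l$ is a nondecreasing function of $\hat X$. Under the neutral optimum,
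\[
\Cov(p(X_i),q(Y_j))=\Cov\big(p(X_i),\E[q(Y_j)\mid Y_l]\big).
\]
By (A3), both arguments on the right are nondecreasing functions of $X$. By (A2), every pair $(X_i,Y_j)$ is PQD.

\emph{Step 2: The remaining cases of (a).}
By symmetry, let the cross consist of row $k$ and column $j$. Then $Q=\hat x_1\hat y_1+\hat x_2\hat y_2$, where
\[
\hat x_1=x_k,\qquad \hat x_2=\sum_{k'}\theta_{k'j}x_{k'},\qquad
\hat y_1=\sum_{l\ne j}\theta_{kl}y_l,\qquad \hat y_2=y_j .
\]
Both linear maps have rank two, since otherwise $P$ would lie in one row or one column. By (A3), $\hat X_2$ is stochastically nondecreasing in $\hat X_1$, and $\hat Y_1$ is stochastically nondecreasing in $\hat Y_2$. The optimal distribution of $(\hat X,\hat Y)$ is unique, so Corollary \ref{cor:si}(a) shows that $(X_k,Y_j)$ is PQD. For any $i$,
\[
\Cov(p(X_i),q(Y_j))=\E\big[\Cov(p(X_i),q(Y_j)\mid X_k)\big]+\Cov\big(\E[p(X_i)\mid X_k],q(Y_j)\big).
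\]
Given $X_k$, the attribute $Y_j=\partial_2\varphi(X_k,\hat X_2)$ is nondecreasing in $\hat X_2$ by convexity, and hence in $X$. The first term is therefore nonnegative by (A1) and (A2). The second is nonnegative by (A3) and because $(X_k,Y_j)$ is PQD.

\emph{Step 3: $P$ has two entries in distinct rows and columns.}
After relabeling, $Q=\theta_{11}x_1y_1+\theta_{22}x_2y_2$. For any pair $(i,j)$, the neutral optimum satisfies
\[
\Cov(X_i,Y_j)=\Cov\big(\E[X_i\mid X_1,X_2],\,\E[Y_j\mid Y_1,Y_2]\big).
\]
By (A1), uniqueness, Theorem \ref{thm:ranks} and (A3), both arguments are nondecreasing functions of $(Z_1,Z_2)$. The covariance is nonnegative by (A2). Together with Step 1, this proves case (b) when $(i,j)\notin P$.

\emph{Step 4: $(i,j)\in P$.}
Let $Q'=Q-\theta_{ij}x_iy_j$, and let $M'$ be the neutral optimum for $Q'$. Conditions (a) and (b) are unaffected by removing $(i,j)$ from $P$. The previous steps thus give $\Cov_{M'}(X_i,Y_j)\ge0$. If $M$ is any optimal matching for $Q$, then
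\[
\theta_{ij}\big(\E_M[X_iY_j]-\E_{M'}[X_iY_j]\big)=(\E_MQ-\E_{M'}Q)+(\E_{M'}Q'-\E_MQ')\ge0 .
\]
Hence $\Cov_M(X_i,Y_j)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity]
Call a market a \emph{reversal} for $(i,j)$ if its populations are nondegenerate, normal and affiliated, and $\Cov(X_i,Y_j)<0$ under every optimal matching. For fixed populations, the set of matchings is weakly compact and covariances are continuous on it. This has two consequences.

First, a reversal persists when small entries of either sign are added to $\Theta$, because limits of optimal matchings are optimal.

Second, consider a reversal for $(i',j')$ in which attribute $i\neq i'$ does not enter output and is independent of the other attributes. Redefine $X_i$ as $X_{i'}$ plus a small independent normal error. This preserves affiliation and gives a reversal for $(i,j')$. The same applies to workers' attributes.

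In the constructions below, all unused attributes start as independent standard normals. If $(k,l)\in N$, then $Q=-x_ky_l$ with standard normal populations is a reversal for $(k,l)$. The two observations give a reversal for $(i,j)$ with pattern $(P,N)$. From now on, let $N=\emptyset$.

An \emph{obstruction} for $(i',j')$ consists of three entries $(i',l)$, $(k,j')$ and $(k',l')$ of $P$, with $k,k'\ne i'$ and $l,l'\ne j'$.

\emph{Step 1: Every obstruction supports a reversal.}
Let $Q=\langle\hat x,y\rangle$, let $S$ be symmetric and positive definite, and let $G$ be the distribution of $S\hat X$. The inequality
\[
2\langle\hat x,y\rangle\le\hat x^\top S\hat x+y^\top S^{-1}y
\]
is an equality exactly when $y=S\hat x$. So $Y=S\hat X$ under every optimal matching. Up to relabeling and exchanging the two sides, there are three types of obstruction.

If $k=k'$ and $l=l'$, take
\[
Q=(x_1+x_2)y_1+x_2y_2,\qquad \Cov(X)=I,\qquad S=\begin{pmatrix}2&-1\\-1&3\end{pmatrix}.
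\]
Then $\Cov(Y)=5I$ and $\Cov(X_1,Y_2)=-1$.

If $k\ne k'$ and $l=l'$, take
\[
Q=(x_1+x_2)y_1+x_3y_2,\qquad \Cov(X)=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad S=\begin{pmatrix}5&-1\\-1&5\end{pmatrix}.
\]
Then $\Cov(Y_1,Y_2)=1$ and $\Cov(X_1,Y_2)=-1$.

If $k\ne k'$ and $l\ne l'$, take $Q=x_1y_1+x_2y_2+x_3y_3$ and
\[
\Cov(X)=\begin{pmatrix}4&2&0\\2&4&0\\0&0&1\end{pmatrix},\qquad
S=\begin{pmatrix}3&-1&-1\\-1&15&20\\-1&20&30\end{pmatrix}.
\]
The leading minors of $S$ are $3$, $44$ and $145$. Here $Y_1$ is independent of $(Y_2,Y_3)$, $\Cov(Y_2,Y_3)=1734$, and $\Cov(X_3,Y_1)=-1$.

In each case, both populations consist of independent blocks that are single variables or positively correlated normal pairs. They are therefore affiliated.

\emph{Step 2: Finding an obstruction.}
Suppose that (a) and (b) both fail. It suffices to find an obstruction for some $(i',j')$ that avoids row $i$ if $i'\ne i$, and avoids column $j$ if $j'\ne j$. Put $P'=P\setminus\{(i,j)\}$. Let $P''$ be the set of entries of $P$ outside row $i$ and column $j$. Since (a) fails, $P''$ is not empty.

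Suppose that $P'$ meets both row $i$ and column $j$. One entry from each, together with an entry of $P''$, forms an obstruction for $(i,j)$.

Suppose that $P'$ contains some $(i,l)$ but does not meet column $j$. Since (a) fails, $P''$ meets at least two columns. Choose $(k,j')\in P''$ with $j'\ne l$, and then $(k',l')\in P''$ with $l'\ne j'$. This gives an obstruction for $(i,j')$ that avoids column $j$. The case with rows and columns exchanged is symmetric.

Suppose that $P'$ meets neither row $i$ nor column $j$. It has at least three entries, and it lies in no single row or column. It thus contains entries $(i',l)$ and $(k,j')$ in distinct rows and columns, and a third entry. If the third entry avoids row $i'$ and column $j'$, the three form an obstruction for $(i',j')$. If it avoids row $k$ and column $l$, they form an obstruction for $(k,l)$. The only positions that fail both tests are $(i',l)$ and $(k,j')$ themselves. This completes the proof.
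\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:patterns}]
For $(i,j)\in P$, the conditions of Theorem \ref{thm:main} say that $P$ lies in a cross or has at most three entries. At most three entries lie in a cross unless there are three of them in distinct rows and columns. This proves (a). Sufficiency in (b) is immediate. Necessity holds because, as just shown, at least three entries that lie in no single row or column contain an obstruction. Part (c) follows directly from the theorem.
\end{proof}

\subsection*{Result of Section \ref{sec:logit}}

\begin{proof}[Proof of Proposition \ref{prop:logit}]
Write $s\in\{0,1\}$, $z$, $j$ and $t$ for the values of $X_1$, $X_2$, $Y_1$ and $Y_2$. Put $W_i=\exp(Q_i/\varsigma)$. The table of $(X_1,Y_2)$ is $h_s(t)=A_s(t)B_s(t)$, where
\[
A_s(t)=\sum_za(s,z)W_2(z,t),\qquad B_s(t)=\sum_jW_1(s,j)b(j,t).
\]
Put $\alpha=\log(A_1/A_0)$ and $\beta=\log(B_1/B_0)$. Let $\Delta$ denote the increment between consecutive values of $t$. The ratio $\kappa_j=W_1(1,j)/W_1(0,j)$ is nondecreasing, and
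\[
\Pr(X_1=1\mid t)=\sum_jg(j\mid t)\frac{\kappa_je^{\alpha(t)}}{1+\kappa_je^{\alpha(t)}},\qquad
e^{\beta(t)}=\frac{\sum_j\kappa_j\,g(j\mid t)/(1+\kappa_je^{\alpha(t)})}{\sum_jg(j\mid t)/(1+\kappa_je^{\alpha(t)})}.
\]
If $\Delta\alpha\ge0$, the first formula and affiliation give $\Delta(\alpha+\beta)\ge0$. If $\Delta\alpha\le0$, the weights in the second formula rise in the likelihood ratio order, so $\Delta\beta\ge0$. In both cases,
\begin{equation}\label{eq:kato}
(\Delta\alpha)^+\ge(\Delta\beta)^- .
\end{equation}

For a positive function $B$, define
\[
T_s(B)(t)=\sum_z\frac{f(s,z)W_2(z,t)}{\sum_{t'}W_2(z,t')B(t')},
\]
so that $A_s=T_s(B_s)$. The kernel $W_2$ preserves the likelihood ratio order. In that order, $T_s$ is therefore nonincreasing in $B$, and $T_1(B)$ dominates $T_0(B)$.

Choose $B'$ with $\Delta\log(B'/B_0)=-(\Delta\beta)^-$, and put $A'=T_1(B')$. Both $B_0$ and $B_1$ dominate $B'$, so $A'$ dominates both $A_0$ and $A_1$. By \eqref{eq:kato},
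\[
\Delta\log(A'B'/h_0)\ge(\Delta\alpha)^+-(\Delta\beta)^-\ge0 .
\]
Now $A'B'$ is the mixture, with weights $f(1,z)$, of the distributions proportional to $W_2(z,\cdot)B'$. Replacing $B'$ by $B_1$ raises each of these distributions stochastically and turns the mixture into $h_1$. After normalization, $h_1$ thus stochastically dominates $A'B'$, which dominates $h_0$. So $(X_1,Y_2)$ is PQD.

Given $X_1$, the pair $(X_2,Y_2)$ is affiliated by \eqref{eq:logit}. For nondecreasing $p$ and $q$, it follows that
\[
\Cov(p(X_2),q(Y_2))\ge\Cov\big(\E[p(X_2)\mid X_1],q(Y_2)\big)\ge0 .
\]
Conditioning on $Y_2$ treats $(X_1,Y_1)$ in the same way. If $Y_1$ is binary, exchanging the two sides gives the result for $(X_2,Y_1)$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

[1] Abrams, A. and Kenyon, R. Fixed-energy harmonic functions. \emph{Discrete Analysis} (2017).

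[2] Alfonsi, A. and Jourdain, B. A remark on the optimal transport between two probability measures sharing the same copula. \emph{Statistics and Probability Letters} \textbf{84} (2014).

[3] Auricchio, G. On the Pythagorean structure of the optimal transport for separable cost functions. arXiv:2105.07278 (2021).

[4] Becker, G. S. A theory of marriage: Part I. \emph{Journal of Political Economy} \textbf{81} (1973).

[5] Boerma, J., Ottolini, A., and Tsyvinski, A. Multidimensional sorting: comparative statics. arXiv:2512.10853 (2025).

[6] Bojilov, R. and Galichon, A. Matching in closed-form: equilibrium, identification, and comparative statics. \emph{Economic Theory} \textbf{61} (2016).

[7] Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics} \textbf{44} (1991).

[8] Chiappori, P.-A., McCann, R. J., and Pass, B. Multi- to one-dimensional optimal transport. \emph{Communications on Pure and Applied Mathematics} \textbf{70} (2017).

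[9] Choo, E. and Siow, A. Who marries whom and why. \emph{Journal of Political Economy} \textbf{114} (2006).

[10] Cuesta-Albertos, J. A., R\"uschendorf, L., and Tuero-D\'iaz, A. Optimal coupling of multivariate distributions and stochastic processes. \emph{Journal of Multivariate Analysis} \textbf{46} (1993).

[11] Dupuy, A. and Galichon, A. Personality traits and the marriage market. \emph{Journal of Political Economy} \textbf{122} (2014).

[12] Eppstein, D., Mumford, E., Speckmann, B., and Verbeek, K. Area-universal rectangular layouts. \emph{25th ACM Symposium on Computational Geometry} (2009).

[13] Felsner, S. Exploiting air-pressure to map floorplans on point sets. \emph{Journal of Graph Algorithms and Applications} \textbf{18} (2014).

[14] Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I: multivariate totally positive distributions. \emph{Journal of Multivariate Analysis} \textbf{10} (1980).

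[15] Lindenlaub, I. Sorting multidimensional types: theory and application. \emph{Review of Economic Studies} \textbf{84} (2017).

[16] Milgrom, P. R. and Weber, R. J. A theory of auctions and competitive bidding. \emph{Econometrica} \textbf{50} (1982).

[17] Safak, V. Matching multidimensional types: theory and application. arXiv:2006.14243 (2020).

[18] Shen, Y. and Zheng, W. On Monge--Kantorovich problem in the plane. \emph{Comptes Rendus Math\'ematique} \textbf{348} (2010).

[19] Villani, C. Optimal transport: old and new. \emph{Springer} (2009).

[20] Wimer, S., Koren, I., and Cederbaum, I. Floorplans, planar graphs, and layouts. \emph{IEEE Transactions on Circuits and Systems} \textbf{35} (1988).

[21] Yanagimoto, T. and Okamoto, M. Partial orderings of permutations and monotonicity of a rank correlation statistic. \emph{Annals of the Institute of Statistical Mathematics} \textbf{21} (1969).
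\endgroup

\end{document}
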